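# PSEUDOCONTRACTIONS, PARACONTRACTIONS, AND A CHARACTERIZATION OF EUCLIDEAN NORMS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Bhaya introduced pseudocontractions as a generalization of paracontractions. This paper asks for which norms on $\mathbb R^n$ the generalization is strict, when the fixed points form a subspace. For $n\ge3$, the two classes coincide if and only if the norm is Euclidean: every other norm admits a continuous piecewise linear pseudocontraction that is not a paracontraction. For $n=2$ this characterization fails, and the classes coincide for a dense $G_\delta$ set of norms. For every $n\ge2$, the classes are separated by a matrix if the norm is non-Euclidean and of class $C^2$ on some nonempty open set.

**Key words.** pseudocontractions, paracontractions, products of operators, inner product spaces, Baire category

**AMS subject classifications.** 15A60, 46C15, 47H09, 52A21, 65F10

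## 1. Introduction.

An iteration for a consistent singular linear system has many fixed points, so it cannot be a strict contraction. Two weaker properties are used in its place. A *paracontraction* moves a nonfixed point strictly closer to every fixed point; see Nelson and Neumann [10] and [3, 5]. A *pseudocontraction*, in the sense of Su and Bhaya [12], moves it no farther from any fixed point and strictly closer to the set of fixed points. Su and Bhaya gave matrices that have the second property but not the first in the infinity norm. Wu [13] showed that a stochastic matrix is pseudocontractive in that norm, with respect to the constant vectors, exactly when it is scrambling. Neumann and Schneider [11] compared paracontractivity with a related condition, for norms adapted to a given matrix. None of these works determines the norms for which pseudocontractivity gives something new.

In this paper, that question is studied for operators whose fixed points form a subspace. In section 2 it is shown to be equivalent to a question about products of pseudocontractions with different fixed subspaces. In section 3 a pseudocontractive matrix that is not paracontractive is found for every non-Euclidean norm that is $C^2$ on some open set. In section 4 it is proved that, for $n\ge3$, the two classes of operators coincide only for Euclidean norms. No regularity of the norm is assumed there, and the separating operators are piecewise linear. In section 5 it is proved that, for $n=2$, the classes coincide for most norms in the sense of Baire category.

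## 2. Pseudocontractive operators and their products.

Let $n\ge2$. We use $\|\cdot\|$ for a norm on $\mathbb R^n$ and for the induced norms of functionals and matrices. The norm is *Euclidean* if it comes from an inner product, *strictly convex* if its unit sphere contains no segment, and *smooth* if it is differentiable away from $0$.

Let $X^*$ be a subspace. An operator $T$ on $\mathbb R^n$, not necessarily linear, is *nonexpansive* with respect to $X^*$ if

$$\|Tw-x^*\|\le\|w-x^*\|\quad\text{for all }w\in\mathbb R^n,\ x^*\in X^*.\tag{2.1}$$

Such an operator is *pseudocontractive* if

$$\operatorname{dist}(Tw,X^*)<\operatorname{dist}(w,X^*)\quad\text{for all }w\notin X^*,\tag{2.2}$$

and *paracontractive* if (2.1) is strict for all $w\notin X^*$ and $x^*\in X^*$. In both cases $X^*$ is its set of fixed points. Taking $x^*$ nearest to $w$ shows that paracontractive operators are pseudocontractive. We say that the norm has **property (P)** if the converse holds for every subspace $X^*$.

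*Remark.* The solution set of a consistent linear system is a translate of a subspace. General closed convex sets $X^*$ are allowed in [12], but for these the two notions differ even in the 2-norm: take $X^*=\{w\mid w_1\ge0\}$ and let $T$ replace $w_1$ by $|w_1|$.

A *supporting pair* $(x,f)$ consists of a vector and a functional with $\|x\|=\|f\|=f(x)=1$. For such a pair, write

$$\Pi w=f(w)x,\qquad R_c=\Pi-c(I-\Pi),\quad c\ge0.$$

The matrices $\Pi$ are exactly the rank-one projections of norm one, and $\Pi$ is pseudocontractive with respect to $\mathbb Rx$. If $0\le c'\le c$, then $R_{c'}$ is a convex combination of $R_c$ and $I$. Thus

$$\|R_c\|\le1\ \Longrightarrow\ \|R_{c'}\|\le1.\tag{2.3}$$

**PROPOSITION 2.1.** (i) *Euclidean norms have property* (P).

(ii) *If the norm is not strictly convex, then some $\Pi$ is not paracontractive.*

*Proof.* (i) Let $T$ be pseudocontractive and $w\notin X^*$. The function $\|Tw-x^*\|^2-\|w-x^*\|^2$ of $x^*\in X^*$ is affine and nonpositive, hence constant. By (2.2), the constant is not zero.

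(ii) There are supporting pairs $(x,f)$ and $(x',f)$ with $x'\ne x$. Then $x'\notin\mathbb Rx$, but $\|\Pi x'\|=\|x'\|$. □

Products of pseudocontractions with a common $X^*$ are pseudocontractive [12, Proposition 2.2]. Property (P) is exactly what is needed to allow different subspaces.

**PROPOSITION 2.2.** *The norm has property* (P) *if and only if $T_2T_1$ is pseudocontractive with respect to $X_1^*\cap X_2^*$ whenever each $T_i$ is pseudocontractive with respect to a subspace $X_i^*$. The equivalence also holds when both statements are restricted to matrices.*

*Proof.* Assume (P), and let $x^*\in X_1^*\cap X_2^*$ and $w\notin X_1^*\cap X_2^*$. If $w\notin X_1^*$, then $T_1$ strictly reduces the distance to $x^*$. Otherwise $T_1w=w\notin X_2^*$, and $T_2$ does so. Hence $T_2T_1$ is paracontractive.

Conversely, let $T$ be pseudocontractive, with equality in (2.1) for some $x^*$ and some $w\notin X^*$. Replacing $T$ by $v\mapsto T(v+x^*)-x^*$, we may assume $x^*=0$. Let $\Pi$ be a projection of norm one onto $\mathbb Rw$. Then $\|T\Pi w\|=\|w\|$, so $T\Pi$ is not pseudocontractive with respect to $X^*\cap\mathbb Rw=\{0\}$. □

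*Remark.* Elsner, Koltracht, and Neumann [5] proved that the iterates converge when finitely many continuous paracontractions with a common fixed point are applied in any order. Under (P), their theorem covers continuous pseudocontractions with different fixed subspaces. Without (P) it can fail: in Proposition 2.1(ii), alternating the projections given by $(x,f)$ and $(x',f)$ produces $x,x',x,x',\dots$.

## 3. Pseudocontractive matrices that are not paracontractive.

Proposition 2.1(ii) accounts for the infinity norm. The two classes can also differ in a smooth, strictly convex norm.

*Example* 1. Let $e=(1,1,1)^T$ and $\Pi=ee^T/3$. Then $R_c$ is an extrapolated Jacobi matrix for the singular M-matrix $3I-ee^T$ considered in [12, section 3]. Write a vector $y\perp e$ as $y_i=\sqrt2\,\sigma\cos(\theta+2\pi i/3)$. In the 4-norm,

$$\|te+y\|_4^4-\|te-cy\|_4^4=3\sigma^2\Big[6(1-c^2)t^2+2\sqrt2(1+c^3)t\sigma\cos3\theta+\tfrac32(1-c^4)\sigma^2\Big].$$

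Choose $c\approx0.695$ with $c+1/c=1+3/\sqrt7$. For $\cos3\theta=\pm1$, the bracket is the square of a linear form in $t$ and $\sigma$. It is therefore nonnegative for every $\theta$, and it vanishes at some point with $\sigma\neq0$. Since $R_c$ multiplies the distance to $\mathbb Re$ by $c$, it is pseudocontractive but not paracontractive.

Call a unit vector $x$ *elliptic* if there are a supporting pair $(x,f)$ and a positive definite quadratic form $q$ on $\ker f$ such that

$$\|x+y\|=1+q(y)+o(\|y\|^2),\qquad y\in\ker f,\ y\to0.\tag{3.1}$$

**THEOREM 3.1.** *Suppose that the norm is $C^2$ on some nonempty open set, or that its elliptic points include a set of positive surface measure. If the norm is not Euclidean, then some matrix $R_c$ with $0\le c<1$ is pseudocontractive but not paracontractive.*

*Proof.* Assume that there is no such matrix. By Proposition 2.1, the norm is strictly convex.

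The first hypothesis now implies the second. Indeed, on a $C^2$ piece of the unit sphere the Gauss map is injective, so its image is open by invariance of domain. By Sard's theorem its derivative is nonsingular somewhere, hence on an open set. The points of that set are elliptic.

Let $x$ be elliptic, and let $c$ be the largest number in $[0,1]$ with $\|R_c\|\le1$. Suppose $c<1$. Then $R_c$ is pseudocontractive, since it multiplies the distance to $\mathbb Rx$ by $c$. Choose $c_j\in(c,1)$ tending to $c$, and unit vectors $w_j\to w$ with $\|R_{c_j}w_j\|>1$. Then $\|R_cw\|=1$, and our assumption forces $w=\pm x$. Thus, for large $j$, the vector $w_j$ is a multiple of $x+y_j$, where $0\ne y_j\in\ker f$ and $y_j\to0$. But (3.1) gives

$$\|x-c_jy_j\|-\|x+y_j\|=-(1-c_j^2)q(y_j)+o(\|y_j\|^2)<0$$

for large $j$, a contradiction. Hence $c=1$. As $R_1^2=I$, the matrix $R_1$ is an isometry.

The linear isometries form a compact Lie group $G$. Choose a $G$-invariant inner product, with unit sphere $\mathbb S$, and fix $v\in\mathbb S$. The isometry just found is an orthogonal involution with fixed line $\mathbb Rx$. It therefore sends $v$ to $2\langle v,u\rangle u-v$, where $u\in\mathbb S\cap\mathbb Rx$. The vectors $u$ so obtained include a set of positive measure.

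The map $u\mapsto2\langle v,u\rangle u-v$ doubles the angle from $v$ along each great circle through $v$. It is thus a local diffeomorphism off a null set, and the orbit $Gv$ has positive measure. The orbit is a compact submanifold, so it is open and closed in $\mathbb S$. Therefore $Gv=\mathbb S$, and the norm is Euclidean. □

*Remark.* The theorem covers all weighted $p$-norms and all polyhedral norms. Its last step is a variant of the known principle that a space with sufficiently many isometric reflections is a Hilbert space; see [1].

## 4. Arbitrary norms in dimension at least three.

A strictly convex norm need not have any elliptic point, so a different argument is needed in general. For the two lemmas below, the norm is assumed to be strictly convex.

Given a supporting pair $(x,f)$ and $y\in\ker f$, define

$$\alpha_y(t)=\|y+tx\|,\qquad d(y)=\min_t\alpha_y(t)=\operatorname{dist}(y,\mathbb Rx).$$

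For $y\ne0$, strict convexity gives $\alpha_y(t)>|t|$, and the minimum is attained at a unique point $\tau(y)$. Clearly $\tau(-y)=-\tau(y)$. By convexity,

$$\alpha_{cy}(t)\le c\,\alpha_y(t)+(1-c)|t|\le\alpha_y(t),\qquad0\le c\le1.\tag{4.1}$$

For nonzero $y,z\in\ker f$, we say that $y$ *dominates* $z$ if there is $\delta>0$ such that

$$\alpha_z(t)\le\alpha_v(t)\quad\text{whenever }v\in\ker f,\ \|v-y\|\le\delta,\ |t|\ge1/\delta.\tag{4.2}$$

**LEMMA 4.1.** *Suppose that $y$ dominates $z$, that $d(z)\le d(y)$, and that $\alpha_z(t)>\alpha_y(t)$ for some $t$. Then there is a continuous piecewise linear operator that is pseudocontractive with respect to $\mathbb Rx$ but not paracontractive.*

*Proof.* Let $c$ be the largest number in $[0,1]$ such that $\alpha_{cz}\le\alpha_y$ on $\mathbb R$. Then $c<1$. For $|t|\ge1/\delta$, the inequality holds with any number of $[0,1]$ in place of $c$, by (4.1) and (4.2). Maximality and compactness therefore give a point $t_0$ with

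$$\alpha_{cz}(t_0)=\alpha_y(t_0).\tag{4.3}$$

Let $\gamma>0$ be the minimum of $\alpha_y(t)-|t|$ for $|t|\le1/\delta$. On $\ker f$, choose a functional $\ell$ with $\ell(y)=1$, and a polyhedral norm $p$ so large that

$$\|v\|\le\min\{\delta,\ \gamma,\ (1-c)d(y)\}\,p(v).$$

For $v\in\ker f$ and $t\in\mathbb R$, set

$$\chi(v)=\operatorname{sign}(\ell(v))\max\{0,\ |\ell(v)|-p(v-\ell(v)y)\},\qquad T(v+tx)=\chi(v)cz+tx.$$

The function $\chi$ is continuous and piecewise linear, and $\chi(\beta v)=\beta\chi(v)$ for all real $\beta$. Pseudocontractivity of $T$ means that

$$\alpha_{\chi(v)cz}\le\alpha_v\quad\text{and}\quad d(\chi(v)cz)<d(v)\qquad\text{for }v\ne0.\tag{4.4}$$

This is clear if $\chi(v)=0$. Otherwise, by homogeneity, we may assume $\ell(v)=1$. Then $\chi(v)=1-\rho$, where $\rho=p(v-y)<1$.

For $|t|\ge1/\delta$, the first inequality in (4.4) follows from (4.1) and (4.2). For $|t|\le1/\delta$,

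$$\alpha_{(1-\rho)cz}(t)\le(1-\rho)\alpha_y(t)+\rho|t|\le\alpha_y(t)-\rho\gamma\le\alpha_y(t)-\|v-y\|\le\alpha_v(t).$$

Moreover,

$$d(v)\ge d(y)-\|v-y\|>c\,d(y)\ge d(\chi(v)cz).$$

This proves (4.4). Finally, $w=y+t_0x$ lies outside $\mathbb Rx$, and $\|Tw\|=\|w\|$ by (4.3). □

The next lemma supplies dominating pairs. Its proof differentiates the proximal map, a device used in a standard proof of Alexandrov's theorem; see [4, Appendix]. Here the points at which the derivative is singular are also needed.

**LEMMA 4.2.** *For a dense set of unit vectors $x$, there is a supporting pair $(x,f)$ with one of the following properties.*

(a) *There is a nonzero positive semidefinite quadratic form $q$ on $\ker f$ such that $y$ dominates $z$ whenever $z\neq0$ and $q(z)<q(y)$.*

(b) *There is a nonzero functional $g$ on $\ker f$ such that $y$ dominates $z$ whenever $0<g(z)<g(y)$.*

*Proof.* Let $|\cdot|$ be the 2-norm, and identify functionals with vectors. Define

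$$M(\zeta)=\min_w\big\{\|w\|+\tfrac12|\zeta-w|^2\big\}.$$

Let $\varphi(\zeta)$ be the minimizer and $\psi(\zeta)=\zeta-\varphi(\zeta)$. We use the following facts from [9]. The function $M$ is convex and has gradient $\psi$. Both $\varphi$ and $\psi$ are 1-Lipschitz in the 2-norm. The pairs $(\varphi(\zeta),\psi(\zeta))$ are exactly the pairs consisting of a point and a subgradient of the norm at that point. Consequently, wherever $\varphi$ is differentiable, its derivative $I-D^2M$ is symmetric with eigenvalues in $[0,1]$.

*Choice of the point.* Let $\Omega=\Omega'\times J\subset\mathbb R^{n-1}\times\mathbb R$ be an open box not containing $0$. On the open set $\varphi^{-1}(\Omega)$, consider the Lipschitz map

$$\Phi=(\varphi_1,\dots,\varphi_{n-1},\psi_n).$$

For $\xi\in\Omega'\setminus\{0\}$, the function $t\mapsto\|(\xi,t)\|$ is strictly convex, so its subgradients over $J$ fill an interval of positive length. By the Hahn–Banach theorem, each is the last component of a subgradient of the norm at the corresponding point. The image of $\Phi$, which is $\sigma$-compact, therefore has positive measure by Fubini's theorem.

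By Rademacher's theorem and the area formula, there is $\zeta\in\varphi^{-1}(\Omega)$ at which $\varphi$ is differentiable and $D\Phi$ is nonsingular. Put $B=D\varphi(\zeta)$. The first $n-1$ rows of $B$ are independent, and the last row of $I-B$ is nonzero. Hence

$$\operatorname{rank}B\ge n-1,\qquad B\ne I.$$

Let $\hat x=\varphi(\zeta)$, $x=\hat x/\|\hat x\|$, and $f=\psi(\zeta)$. Then $(x,f)$ is a supporting pair. Since $\Omega$ is arbitrary, these vectors $x$ are dense in the unit sphere.

*Second differences.* For real $s\ne0$, consider the convex function

$$D_s(h)=s^{-2}\big(\|\hat x+sh\|-\|\hat x\|-sf(h)\big).$$

Substituting $w=\hat x+sh$ in the definition of $M(\zeta+s\eta)$ gives, as $s\to0$,

$$\min_h\big\{D_s(h)+\tfrac12|\eta-h|^2\big\}=\frac{M(\zeta+s\eta)-M(\zeta)-sf(\eta)}{s^2}\longrightarrow\tfrac12\eta^T(I-B)\eta.\tag{4.5}$$

The minimizer is $(\varphi(\zeta+s\eta)-\hat x)/s$, which tends to $B\eta$. Define

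$$Q(h)=\sup_\eta\big\{\eta^Th-\tfrac12\eta^TB\eta\big\}-\tfrac12|h|^2.$$

Then $Q(B\eta)=\frac12\eta^T(B-B^2)\eta\ge0$, and $Q=+\infty$ off the range of $B$. Using (4.5) first as a lower bound and then at its minimizer, we obtain

$$\liminf_j D_{s_j}(h_j)\ge Q(h)\quad\text{whenever }s_j\to0,\ h_j\to h,\tag{4.6}$$

$$\text{for each }h\in\operatorname{range}B\text{ there are }h(s)\to h\text{ with }D_s(h(s))\to Q(h).\tag{4.7}$$

Since $D_s(x)=0$ for small $s$, (4.6) gives $Q(x)=0$. In particular, $x\in\operatorname{range}B$.

For $v\in\ker f$ and $t=\|\hat x\|/s$, we have $\alpha_v(t)=|t|+|s|D_s(v)$. To prove that $y$ dominates $z$, it therefore suffices to show that

$$D_{s_j}(z)\le D_{s_j}(y_j)\text{ for large }j,\quad\text{whenever }s_j\to0,\ y_j\to y.\tag{4.8}$$

*The case $\operatorname{rank}B=n$.* Here $Q(h)=\frac12h^T(B^{-1}-I)h$ is a nonzero positive semidefinite form vanishing at $x$. Its restriction $q$ to $\ker f$ is thus nonzero. If $q(z)<q(y)$, place $z$ in the interior of an $n$-simplex whose vertices $v_i$ satisfy $Q(v_i)<Q(y)$. For small $s$, the point $z$ lies in the convex hull of the points $v_i(s)$ given by (4.7). Hence

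$$\limsup_{s\to0}D_s(z)\le\max_iQ(v_i)<Q(y).$$

With (4.6), this gives (4.8), and (a) holds.

*The case $\operatorname{rank}B=n-1$.* Write $\operatorname{range}B=\ker g$. Since $g(x)=0$, the restriction of $g$ to $\ker f$ is nonzero. Let $0<g(z)<g(y)$. Then $z$ lies strictly between $y$ and a point of $\ker g$. So $z$ is interior to an $n$-simplex with vertices $y,v_1,\dots,v_n$, where all $v_i\in\ker g$. For large $j$, it lies in the convex hull of $y_j,v_1(s_j),\dots,v_n(s_j)$. By (4.6), $D_{s_j}(y_j)\to\infty$, while by (4.7) the values at the other vertices remain bounded. Convexity gives (4.8), and (b) holds. □

We also need a theorem of James [7], which goes back to Blaschke [2]: *a real normed space of dimension at least three is an inner product space if, for every unit vector $x$, there is a hyperplane $H$ through $0$ such that*

$$\|y+tx\|\ge\|y\|\quad\text{for all }y\in H,\ t\in\mathbb R.\tag{4.9}$$

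**THEOREM 4.3.** *For an arbitrary norm on $\mathbb R^n$, $n\ge3$, the following are equivalent.*

(i) *The norm is Euclidean.*

(ii) *The norm has property* (P).

(iii) *The product of two operators that are pseudocontractive with respect to subspaces is always pseudocontractive with respect to their intersection.*

(iv) *Every continuous piecewise linear operator that is pseudocontractive with respect to a line through $0$ is paracontractive.*

*Proof.* By Propositions 2.1 and 2.2, (i) ⇒ (ii) ⇔ (iii), and clearly (ii) ⇒ (iv). Assume (iv). The norm is strictly convex by Proposition 2.1. By Lemma 4.1,

$$y\text{ dominates }z\text{ and }d(z)\le d(y)\ \Longrightarrow\ \alpha_z\le\alpha_y\text{ on }\mathbb R.\tag{4.10}$$

Take a pair $(x,f)$ from Lemma 4.2. We prove (4.9) for $H=\ker f$. It is enough to show that $\tau(y)=0$ for a dense set of $y\in H$.

In case (a), the vectors with $q(y)>0$ are dense. Such a vector dominates $-cy$ for $0<c<1$. Applying (4.10) and letting $c\to1$ gives $\alpha_y(-t)\le\alpha_y(t)$ for all $t$. Thus $\alpha_y$ is even and $\tau(y)=0$.

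In case (b), the vectors with $g(y)\ne0$ are dense. After multiplication by a real scalar, we may assume $g(y)>0$ and $d(y)=1$. Since $n\ge3$, there is $v\in H$ with $g(v)=0$ and $d(v)=1$. For small $\varepsilon>0$, both vectors

$$z=\frac{\pm v+\varepsilon y}{d(\pm v+\varepsilon y)}$$

satisfy $0<g(z)<g(y)$ and $d(z)=1$. Applying (4.10) and letting $\varepsilon\to0$ gives $\alpha_{\pm v}\le\alpha_y$. All three functions have minimum value 1, so

$$\tau(y)=\tau(v)=\tau(-v)=-\tau(v).$$

Therefore $\tau(y)=0$.

We have proved (4.9) for a dense set of unit vectors $x$. By taking limits of supporting pairs, it holds for all of them. James's theorem gives (i). □

*Remark.* The operators of Lemma 4.1 are Lipschitz continuous, so the convergence theorem [12, Theorem 2.3] applies to them. For $n\ge3$, that theorem thus covers operators that are not paracontractive in every non-Euclidean norm.

## 5. Most norms in the plane.

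Let $\mathcal N$ be the set of norms on $\mathbb R^2$, with the complete metric $\max_{w\ne0}|\log(N_1(w)/N_2(w))|$. Passing to the dual norm $N^*$ is an isometry of $\mathcal N$.

Fix $c\in(0,1]$. Let $\mathcal G(N)$ be the set of rank-one projections $\Pi$ for which $R_c=\Pi-c(I-\Pi)$ has $N$-norm at most one. Each such $\Pi$ is a convex combination of $R_c$ and $I$, so it has norm one. Hence $\mathcal G(N)$ is compact. Transposition maps it onto $\mathcal G(N^*)$.

If $N_j\to N$ and $\Pi_j\in\mathcal G(N_j)$, then a subsequence of $\{\Pi_j\}$ converges to a member of $\mathcal G(N)$. Consequently,

$$\text{an open set containing }\mathcal G(N)\text{ contains }\mathcal G(N')\text{ for all }N'\text{ near }N.\tag{5.1}$$

We show that $\mathcal G(N)$ is usually empty. The first step bends the flat parts of the unit circle so that their curvature varies exponentially.

**LEMMA 5.1.** *Let $Z$ be a compact set of lines through $0$, and suppose that $N$ is linear near each nonzero point of these lines. Then there is a norm $\Psi$ such that, for $0<\varepsilon\le1$, no member of $\mathcal G(N+\varepsilon\Psi)$ has its range in $Z$.*

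*Proof.* A norm is not locally linear on all of $\mathbb R^2\setminus\{0\}$, so $Z$ omits some line. Choose coordinates in which the lines of $Z$ are spanned by the vectors $(1,s)$, with $s$ in a compact set $S$. Let $b$ be an upper bound for $2N(0,1)/N(1,s)$ on $S$. Choose $\delta\in(0,1/(2b)]$ so that $N(1,\cdot)$ is affine on $[s-2\delta,s+2\delta]$ for every $s\in S$, and let $(-L,L)$ contain these intervals.

Put $E(t)=e^t-1-t$, and choose $K>0$ so large that

$$\tfrac12E(2Kc\delta/3)>3K\delta.\tag{5.2}$$

Define

$$\Psi(w)=\kappa\int_{-L}^L|w_2-\sigma w_1|\,e^{K\sigma}\,d\sigma,$$

where $\kappa>0$ is small enough that $\Psi\le N$. Let $N_\varepsilon=N+\varepsilon\Psi$ and $u(s)=N_\varepsilon(1,s)$. On the intervals above, $u''(s)=2\varepsilon\kappa e^{Ks}$. Thus, for $s\in S$ and $|r|\le2\delta$,

$$u(s+r)=u(s)+u'(s)r+C\,E(Kr),\qquad C=2\varepsilon\kappa e^{Ks}/K^2.$$

Suppose that $\Pi\in\mathcal G(N_\varepsilon)$ has range spanned by $w=(1,s)$, with $s\in S$. Since $\Pi$ has norm one, its kernel is the kernel of the derivative of $N_\varepsilon$ at $w$. This is spanned by $y=(0,1)-\beta w$, where $\beta=u'(s)/u(s)$ and $|\beta|\le b$. For $|r|\le\delta$, the number $a=1-\beta r$ lies in $[\frac12,\frac32]$, and

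$$N_\varepsilon(w+ry)=a\,u(s+r/a)=u(s)+C\,a\,E(Kr/a).$$

For $r=-\delta$, we have $aE(Kr/a)\le\frac32E(-2K\delta)\le3K\delta$. For $r=c\delta$, we have $aE(Kr/a)\ge\frac12E(2Kc\delta/3)$. But $R_c(w-\delta y)=w+c\delta y$, so (5.2) shows that $R_c$ increases the norm of a vector. This is a contradiction. □

**LEMMA 5.2.** *The norms $N$ with $\mathcal G(N)=\emptyset$ form an open dense subset of $\mathcal N$.*

*Proof.* Openness follows from (5.1). For density, it suffices to approximate a norm $N_0$ whose unit ball is a polygon.

Let $\Pi\in\mathcal G(N_0)$ come from the pair $(x,f)$. The ranges of $\Pi$ and $\Pi^T$ are $\mathbb Rx$ and $\mathbb Rf$. It cannot happen that both $x$ is a vertex of the polygon and $f$ is a vertex of the dual polygon. For then $f=1$ on an edge $[x,x+y]$, and $R_c(x+y)=x-cy$ lies outside the polygon.

Let $Z$ consist of the lines making an angle at least $\eta$ with every line through $0$ and a vertex of the polygon. Define $Z'$ in the same way for the dual polygon. By compactness, for small $\eta>0$, every $\Pi\in\mathcal G(N_0)$ satisfies

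$$\operatorname{range}\Pi\in\operatorname{int}Z\quad\text{or}\quad\operatorname{range}\Pi^T\in\operatorname{int}Z'.\tag{5.3}$$

By (5.1), the same holds on $\mathcal G(N)$ for all $N$ in an open neighborhood $\mathcal U$ of $N_0$. We may take $\mathcal U$ arbitrarily small.

Apply Lemma 5.1 to $N_0$ and $Z$, and put $N_1=N_0+\varepsilon\Psi$. The dual ball of $N_1$ is the Minkowski sum of the dual polygon and $\varepsilon$ times the dual ball of $\Psi$. Its boundary therefore contains a translate, by a vector of size $O(\varepsilon)$, of each edge of the dual polygon. Fix $\varepsilon$ so small that $N_1\in\mathcal U$ and $N_1^*$ is linear near each nonzero point of the lines in $Z'$.

No member of $\mathcal G(N_1)$ has its range in $Z$. By (5.1), this persists in a neighborhood $\mathcal U_1\subset\mathcal U$ of $N_1$. Now apply Lemma 5.1 to $N_1^*$ and $Z'$. It gives $N_2\in\mathcal U_1$ such that no member of $\mathcal G(N_2^*)$ has its range in $Z'$. Both alternatives in (5.3) are excluded for $N_2$, so $\mathcal G(N_2)=\emptyset$. □

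**THEOREM 5.3.** *There is a dense $G_\delta$ subset of $\mathcal N$ consisting of smooth, strictly convex, non-Euclidean norms with property* (P).

*Proof.* The smooth, strictly convex norms form a dense $G_\delta$ set, as in Klee [8]. Indeed, the norms whose unit circle contains a segment of length at least $1/k$ form a closed set. It has empty interior, since adding a small multiple of the 2-norm gives a strictly convex norm. Smoothness follows by duality.

Intersect this set with the sets of Lemma 5.2 for $c=1,\frac12,\frac13,\dots$. By Baire's theorem the result is a dense $G_\delta$ set. By (2.3), each of its members satisfies

$$\|R_c\|>1\quad\text{for every supporting pair and every }c>0.\tag{5.4}$$

In particular, none is Euclidean.

Fix such a norm. Property (P) is immediate for $X^*=\{0\}$ and $X^*=\mathbb R^2$. Let $(x,f)$ be a supporting pair, and let $T$ be pseudocontractive with respect to $\mathbb Rx$. For $w\notin\mathbb Rx$, write

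$$w=v+t_0x,\qquad Tw=\mu v+t_1x,\qquad0\ne v\in\ker f.$$

Condition (2.1) says that $\alpha_{\mu v}(t_1+t)\le\alpha_v(t_0+t)$ for all $t$. By smoothness, $\alpha_y(t)-|t|\to0$ as $|t|\to\infty$, for every $y\in\ker f$. Letting $t\to\pm\infty$ gives $t_1=t_0$.

Thus $\alpha_{\mu v}\le\alpha_v$. As $\ker f=\mathbb Rv$, the matrix $\Pi+\mu(I-\Pi)$ has norm at most one. By (5.4), $\mu\ge0$, and by (2.2), $\mu<1$. Since $\alpha_v(t)>|t|$, (4.1) now gives $\alpha_{\mu v}(t)<\alpha_v(t)$ for all $t$. Hence $T$ is paracontractive. □

*Remark.* By Theorem 3.1, these norms are not $C^2$ on any open set. This agrees with the known irregularity of typical convex bodies [6, 14]. Irregularity at most points would not be enough here, because (5.4) is needed at every point of the unit circle.

## 6. Conclusions.

For operators whose fixed points form a subspace of $\mathbb R^n$, $n\ge3$, pseudocontractivity is strictly more general than paracontractivity exactly when the norm is not Euclidean. These are also exactly the norms in which a product of two such pseudocontractions can fail to be pseudocontractive with respect to their common fixed points. In the plane, the two notions coincide for most norms.

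The separating operator was shown to be a matrix when the norm is not strictly convex or satisfies a hypothesis of Theorem 3.1. For the remaining non-Euclidean norms with $n\ge3$, only a piecewise linear operator is obtained. Whether a matrix always exists in that case is not settled here.
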